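# Analysis and optimality of a probabilistic domain decomposition algorithm for the high-frequency Helmholtz equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Feynman-Kac domain decomposition algorithm for the Helmholtz equation with Dirichlet and impedance conditions on a bounded Lipschitz domain in $\mathbb R^D$. It applies to any bounded measurable medium, at any wavenumber $k\ge2$ at which the problem is well posed. Independent Brownian trajectories, assumed to be sampled exactly, generate a sparse system of order $k^D$. (All counts in this abstract omit logarithmic factors.) We prove that $\kappa\Lambda\varepsilon^{-2}$ trajectories per subdomain give accuracy $\varepsilon$, where $\kappa$ is the norm of the solution operator and $\Lambda\le\kappa$ measures local resonance. The algorithm is optimal in the following sense. Take a cube in dimension two or three, $k^{-O(1)}\le\varepsilon\le(\log k)^{-3}$, and media of Hölder exponent $\alpha\le1/2$ with $\kappa=O(k)$ and $\Lambda=O(\log k)$. To compute the subdomain averages of the solution, every randomised algorithm needs $(k^{D+1}\varepsilon^{-2})^{D/(D+2\alpha)}$ point values of the medium. With control variates, ours attains that number. Every deterministic algorithm needs $(k/\varepsilon)^{D/\alpha}$.

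**Keywords:** Domain decomposition, Feynman-Kac formula, Helmholtz equation, pollution effect, random matrices, information-based complexity.

**MSC classifications:** 65N75, 65C05, 65N55, 35J05, 65Y20

## 1 Introduction

Probabilistic domain decomposition (PDD) [1] aims to exploit very large parallel computers by turning most of the work in an elliptic boundary value problem (BVP) into independent Monte Carlo simulations. In the PDDSparse variant [7], short diffusions generate the rows of a sparse random linear system. Under an interpolation heuristic, Bernal and Morón-Vidal [6] showed that the noise-free matrix is an M-matrix, and bounded its inverse in terms of mean exit times. Their analysis needs a nonpositive zeroth-order coefficient, and it assumes that the noise is small.

Scalable solvers are especially needed for high-frequency waves, where that coefficient has the opposite sign. The maximum principle is then lost, and the Feynman-Kac expectation diverges once $k^2$ reaches the first eigenvalue of the domain. With PDD in mind, Bernal, Chen and dos Reis [5] recast the Helmholtz problem as a sequence of BVPs that do have a stochastic representation. Convergence, however, is only guaranteed below a threshold wavenumber. The random walk formulas of Budaev and Bogy [10] start from a solution of the eikonal equation. We know of no Feynman-Kac algorithm for general media whose cost has been proved polynomial in $k$ and in the norm $\kappa$ of the solution operator. This paper gives one, and proves matching lower bounds.

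As in PDDSparse, expectations are only taken over short trajectories, and a linear system takes care of the global coupling. Two obstacles remain, both because $\kappa$ is large (of order $k$ for nontrapping problems).

The first is interpolation error, which is multiplied by $\kappa$. In a rough medium, raising the order of the interpolant does not remove it. We use piecewise constants instead, and observe each trajectory $J$ times. The discretisation error then decays like $2^{-J}$, whatever the medium (Lemma 4).

The second is noise. With $M$ trajectories per subdomain it has size $M^{-1/2}$, so the usual perturbation argument asks for $M\gg\kappa^2$. We prove that $M\approx\kappa\Lambda$ suffices up to logarithms (Theorem 6). Here $\Lambda\le\kappa$ measures how much of a wave can concentrate within one wavelength. It is bounded for positive Lipschitz media in smooth domains with Dirichlet or impedance conditions, provided that $\kappa=O(k)$ (Theorem 1). About $k^{D+1}\varepsilon^{-2}$ trajectories then give accuracy $\varepsilon$. With a control variate, one trajectory per subdomain makes the error vanish as $k\to\infty$ (Corollary 8).

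Finally, we compare the method with all algorithms that read point values of the medium, in the setting described in the abstract (Theorem 9). No randomised algorithm does better, up to logarithms, and every deterministic one does polynomially worse. For example, at Hölder exponent $1/2$ and $\varepsilon=(\log k)^{-3}$, about $k^D$ random values suffice, whereas deterministic algorithms need $k^{2D}$.

Several ingredients come from elsewhere. Deterministic multiscale methods already achieve about $k^D$ unknowns [11, 18], by means of local fine-scale solves. Resetting coarse variables after each step of a fine-scale evolution is the constrained runs idea of Gear and Kevrekidis [13], and the resulting system resembles a truncated Mori-Zwanzig expansion. Unbiased product estimators of Feynman-Kac weights go back to Wagner [23]. The gain from $\kappa^2$ to $\kappa$ is the square-root cancellation known for weakly random Schrödinger operators [9, 19]; see [8] for the use of matrix concentration there, and [20] for the related use of leverage scores. Theorem 1 uses a multiplier in the manner of Perthame and Vega [17]. The lower bounds follow Bakhvalov's method [2], which Heinrich [15] applied to the right-hand side of a fixed elliptic problem.

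Section 2 describes the algorithm, and Section 3 introduces $\kappa$ and $\Lambda$. The noise-free and the random systems are analysed in Sections 4 and 5. Section 6 proves optimality, and Section 7 concludes.

## 2 The algorithm

### 2.1 A Feynman-Kac formula over one wavelength

Let $\Omega\subset\mathbb R^D$, $D\ge2$, be a bounded, connected Lipschitz domain. Its boundary is the disjoint union of closed sets $\partial\Omega_A$ and $\partial\Omega_R$, either of which may be empty. For $k\ge2$ and a constant $\beta\ge0$, consider

$$k^{-2}\Delta u+qu+f=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega_A,\qquad \partial_{\mathbf n}u=ik\beta u\ \text{ on }\partial\Omega_R. \tag{1}$$

The *medium* $q$ is a complex Borel function with $|q|\le Q$, and $f\in L^2(\Omega)$. We write $\|\cdot\|$ for $L^2$ norms and the induced operator norms. Let $A$ be the operator of the form

$$k^{-2}\int_\Omega\nabla u\cdot\nabla\bar v-i\beta k^{-1}\int_{\partial\Omega_R}u\bar v$$

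on $\{v\in H^1(\Omega):v|_{\partial\Omega_A}=0\}$, and put $L=A-q$. Then (1) reads $Lu=f$. We assume that $L$ is injective, so that $R=L^{-1}$ exists and is compact. Note that $L^*v=\overline{L\bar v}$.

Fix an integer $J\ge2$ and set

$$P=(I+A/J)^{-1},\qquad T=P\,(1+q/J),\qquad g=Pf/J.$$

Since $I-T=PL/J$ on the domain of $L$, problem (1) is equivalent to $u=Tu+g$, and

$$(I-T)^{-1}=I+R\,(J+q). \tag{2}$$

Let $d\mathbf X_t=\sqrt2\,k^{-1}d\mathbf W_t-\mathbf n\,d\xi_t$ be Brownian motion reflected on all of $\partial\Omega$, with local time $\xi_t$ [4]. It leaves Lebesgue measure invariant. Let $t_1<t_2<\cdots$ be the arrivals of an independent Poisson process of rate $J$, and let $X_\ell=\mathbf X_{t_\ell}$. Put $\Theta_\ell=\exp(ik\beta\xi_{t_\ell})$ if $\partial\Omega_A$ has not been hit by time $t_\ell$, and $\Theta_\ell=0$ otherwise. Then, for almost every $x$,

$$Pv(x)=\mathbb E_x[\Theta_1v(X_1)].$$

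With a negative Robin coefficient in place of $ik\beta$, this is the classical Feynman-Kac formula [12, §§4.4, 6.1]. It extends to $ik\beta$ because both sides are holomorphic in that coefficient on the left half-plane, and continuous up to the imaginary axis.

Define the scores

$$Y_\ell=\Theta_\ell\prod_{i=1}^{\ell}\Big(1+\frac{q(X_i)}J\Big),\qquad Z_\ell=\frac1J\sum_{j=1}^{\ell}\Theta_jf(X_j)\prod_{i=1}^{j-1}\Big(1+\frac{q(X_i)}J\Big). \tag{3}$$

By the Markov property,

$$T^\ell v(x)=\mathbb E_x[Y_\ell v(X_\ell)],\qquad g_\ell(x):=\sum_{i=0}^{\ell-1}T^ig(x)=\mathbb E_x[Z_\ell].$$

The series $\sum T^\ell g$ diverges in general. We only use $\ell\le J$, for which $|Y_\ell|\le e^Q$ and the trajectory typically travels a distance $O(1/k)$.

### 2.2 Discretisation

Let $H=\theta/(k\sqrt J)$, where the small constant $\theta$ is fixed in Lemma 3. Partition $\Omega$ into subdomains $\Omega_1,\dots,\Omega_N$ of diameter at most $H$ and volume at least a fixed multiple of $H^D$. The Voronoi cells of a maximal $H/2$-separated set will do. Thus $N=O(k^DJ^{D/2})$. Pick $x_a\in\Omega_a$, and call $\hat\Omega_a=\Omega\cap B(x_a,3J/k)$ the *patch* of $\Omega_a$.

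Let $1_a$ be the indicator of $\Omega_a$. Let $\mathcal P$ be the span of these indicators, and $\Pi$ the orthogonal projection onto $\mathcal P$. Then

$$\|v-\Pi v\|\le CH\|\nabla v\|,\qquad v\in H^1(\Omega). \tag{4}$$

To see this, subtract the mean of $v$, extend to $\mathbb R^D$, and apply Poincaré's inequality on the balls $B(x_a,H)$, which have bounded overlap. Unless stated otherwise, constants $C,c>0$ depend only on $\Omega$, $Q$ and the volume ratio above.

### 2.3 The linear system

Let $B_\ell=\Pi T^\ell|_{\mathcal P}$ and $b_\ell=\Pi g_\ell$. In particular, $B_0=I$. Writing $\mathbb E_a$ for a start uniformly distributed in $\Omega_a$,

$$(B_\ell v)|_{\Omega_a}=\mathbb E_a[Y_\ell v(X_\ell)],\qquad b_\ell|_{\Omega_a}=\mathbb E_a[Z_\ell],\qquad 1\le\ell\le J. \tag{5}$$

The unknown is $\vec u=(u_0,\dots,u_{J-1})\in\mathcal P^J$, with $\|\vec u\|^2=\sum\|u_i\|^2$. The system $G\vec u=\vec b$ is

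$$u_0-\sum_{i=0}^{\min(j,J-1)}B_{j-i}\,u_i=b_j,\qquad j=1,\dots,J. \tag{6}$$

It has the following meaning. Start from $u_0$, iterate $w\mapsto Tw+g$, and after step $j$ add the piecewise constant $u_j$ that restores the averages to $u_0$. The last equation demands that no correction be needed at step $J$. For $J=1$ one would get $(I-B_1)u_0=b_1$, which has the form of the system in [6].

The component $u_0$ approximates $\Pi u$. Pointwise values are given by one more short-range expectation:

$$\mathcal I\vec u\,(x):=\sum_{i=0}^{J-1}T^{J-i}u_i(x)+g_J(x)=\mathbb E_x\Big[\sum_{i=0}^{J-1}Y_{J-i}\,u_i(X_{J-i})+Z_J\Big]. \tag{7}$$

### 2.4 Monte Carlo approximation

Run $M\ge1$ independent trajectories from each subdomain, each with a uniformly distributed start. Set $\Theta_\ell$ to zero from the first $\ell$ at which $X_\ell$ lies outside the patch. Thus the rows of $\Omega_a$ only read the medium in $\hat\Omega_a$. The random system $\tilde G\vec u=\tilde b$ is formed in one of two ways.

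- *Plain version.* Replace the expectations (5) by sample means. In this case we put $\sigma=1$.
- *Control variates.* Choose on each patch a surrogate medium $q_a$, with $|q_a|\le Q$, whose expected scores are known. To these, add the sample means of the differences between the scores for $q$ and for $q_a$. In this case we put $\sigma=\max_a\sup_{\hat\Omega_a}|q-q_a|$.

**Remark 1** *We assume throughout that $(X_\ell,\Theta_\ell)$ is sampled exactly. Its law does not involve $q$ or $f$. In a box with Dirichlet conditions, one may instead fold a free trajectory into the box and take for $\Theta_\ell$ the sign given by the method of images. This costs $O(1)$ per step, and the proofs are unchanged.*

## 3 Global and local amplification

Let $\kappa=\max\{2,\|R\|\}$ and $\omega_x(y)=e^{-k|y-x|}$. Let $\Lambda$ be the least number, not smaller than one, such that

$$\|\omega_xv\|^2\le\Lambda\,\|Lv\|\,\big(\|v\|+\|Lv\|\big)\qquad\text{for all }x\in\Omega,\ v\in\operatorname{dom}L. \tag{8}$$

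By conjugation, (8) also holds for $L^*$. Since $\|v\|^2\le\kappa\|Lv\|\|v\|$, we always have $\Lambda\le\kappa$.

The bound $\kappa=O(k)$ holds for the pure impedance problem with $q=1$ in any smooth domain [3], and for classes of nontrapping heterogeneous media [14]. By taking the imaginary part of $\langle Lv,v\rangle$, it also holds whenever $\operatorname{Im}q\ge c/k$. For regular media it implies $\Lambda=O(1)$.

**Theorem 1** *Let $\Omega$ be of class $C^{1,1}$, with fixed $\beta>0$ if $\partial\Omega_R\ne\emptyset$, or let it be a box with Dirichlet conditions. Suppose that $|q-q_1|\le C_0/k$, where $q_1$ is real, Lipschitz and bounded below by a positive constant. Then $\Lambda\le C(1+\kappa/k)$, with $C$ depending also on $\beta$, $C_0$ and those bounds on $q_1$.*

*Proof.* Let $v\in\operatorname{dom}L\subset H^2(\Omega)$. Put

$$f_1=-(k^{-2}\Delta+q_1)v,\qquad \mathcal E=\|v\|^2+k\|f_1\|(\|v\|+\|f_1\|),\qquad e=|\nabla v|^2-k^2q_1|v|^2.$$

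The real and imaginary parts of Green's identity give $\|\nabla v\|\le Ck(\|v\|+\|f_1\|)$ and $\int_{\partial\Omega}|v|^2\le C\mathcal E$. For a real Lipschitz field $\mathbf z$, Rellich's identity reads

$$\begin{aligned}&\int_\Omega 2\operatorname{Re}(D\mathbf z\,\nabla v\cdot\nabla\bar v)-e\operatorname{div}\mathbf z+k^2(\mathbf z\cdot\nabla q_1)|v|^2\\&\qquad=2k^2\operatorname{Re}\int_\Omega f_1\,\mathbf z\cdot\nabla\bar v+\int_{\partial\Omega}2\operatorname{Re}(\partial_{\mathbf n}v\;\mathbf z\cdot\nabla\bar v)-e\,\mathbf z\cdot\mathbf n.\end{aligned} \tag{9}$$

First take a fixed field with $\mathbf z\cdot\mathbf n\ge1$ on $\partial\Omega_A$ and $\mathbf z\cdot\mathbf n\le-1$ on $\partial\Omega_R$. The boundary integrand is then at least $\frac12|\nabla v|^2-Ck^2|v|^2$. Hence $\int_{\partial\Omega}|\nabla v|^2\le Ck^2\mathcal E$.

Next take $\mathbf z=\nabla\Phi$, where $\Phi(y)=(|y-x|^2+\rho^2)^{1/2}$ and $\rho\ge1/k$. As $|\mathbf z|\le1$, the right side of (9) is $O(k^2\mathcal E)$. With $\mu=\rho^2/\Phi^3$ and $\psi=(D-1)/\Phi$, we have $D\mathbf z\ge\mu I$ and $\operatorname{div}\mathbf z=\mu+\psi$. Since $\psi\le Ck$ and $|\nabla\psi|\le Ck^2$, testing the equation with $\psi\bar v$ gives

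$$\int_\Omega\psi e=\frac12\int_\Omega|v|^2\Delta\psi+O(k^2\mathcal E).$$

Substituting into (9),

$$\int_\Omega\mu\,(|\nabla v|^2+k^2q_1|v|^2)\le\frac12\int_\Omega|v|^2\Delta\psi+Ck^2\mathcal E.$$

Because $|\Delta\psi|\le C\mu/\rho^2$, the first term on the right is absorbed when $k\rho$ is a large constant. Then $\mu\ge ck\,\omega_x^2$, so $\|\omega_xv\|^2\le C\mathcal E/k$. Finally, $\|f_1\|\le\|Lv\|+C_0\|v\|/k$ yields

$$\|\omega_xv\|^2\le Ck^{-1}\|v\|^2+C\|Lv\|(\|v\|+\|Lv\|),$$

and we conclude with $\|v\|\le\kappa\|Lv\|$. □

Inequality (8) will be used through the next lemma.

**Lemma 2** *There are $U_0,V_0:\ell^2\to L^2(\Omega)$ such that $R=U_0V_0^*$ and, for all $x\in\Omega$,*

$$\|U_0\|^2,\|V_0\|^2\le\kappa,\qquad\|\omega_xU_0\|^2,\|\omega_xV_0\|^2\le1+4\Lambda\lceil\log_2\kappa\rceil.$$

*Proof.* Take a singular value decomposition $R\psi_n=\lambda_n\varphi_n$. Let $U_0$ and $V_0$ have columns $\sqrt{\lambda_n}\varphi_n$ and $\sqrt{\lambda_n}\psi_n$.

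For $i\ge1$, consider the block of columns of $U_0$ with $2^{i-1}<\lambda_n\le2^i$. If $v$ is the image of a unit vector under it, then $\|v\|^2\le2^i$ and $\|Lv\|\le2^{1-i}\|v\|$. Hence $\|\omega_xv\|^2\le4\Lambda$ by (8). The block with $\lambda_n\le1$ has norm at most one. Adding the squared norms of the blocks gives the bound for $U_0$. For $V_0$, use $L^*$. □

## 4 Analysis of $G$

From now on $0<\varepsilon<1$ and

$$J\ge C_1\log(k\kappa/\varepsilon), \tag{10}$$

where $C_1$ is a large constant. Thus $2^J$ dominates the fixed powers of $J,k,\kappa,1/\varepsilon$ that occur below.

### 4.1 Contraction of the fine scales

For an operator $X$, let $\|X\|_\star=\sup\|e^\phi Xe^{-\phi}\|$, the supremum being over real $k$-Lipschitz functions $\phi$ on $\mathbb R^D$. On vectors of functions, $e^\phi$ acts componentwise. This norm is submultiplicative and invariant under adjoints, and $\|\omega_xXv\|\le\|X\|_\star\|\omega_xv\|$.

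**Lemma 3** *Let $S=(I-\Pi)T$. If $\theta$ is small enough, then $\|\Pi\|_\star\le2$ and $\|S\|_\star\le1/2$. Moreover, $\|P^\ell\|_\star\le4$ and $\|T^\ell\|_\star\le4e^Q$ for $\ell\le J$.*

*Proof.* Let $w=e^\phi Pv$. Test $(I+A/J)Pv=v$ against $e^{2\phi}Pv$ and take real parts. The boundary term drops out, leaving

$$(1-1/J)\|w\|^2+(Jk^2)^{-1}\|\nabla w\|^2\le\|e^\phi v\|\,\|w\|.$$

So $\|P\|_\star\le(1-1/J)^{-1}$, which bounds the powers of $P$ and $T$. Also, $\|\nabla w\|\le k\sqrt{2J}\,\|e^\phi v\|$.

Comparing kernels shows that $\|e^\phi\Pi e^{-\phi}-\Pi\|\le e^{kH}-1$, which bounds $\|\Pi\|_\star$. Together with (4), it gives

$$\|e^\phi(I-\Pi)Pv\|\le CH\|\nabla w\|+(e^{kH}-1)\|w\|\le C\theta\|e^\phi v\|.$$

Hence $\|S\|_\star\le C\theta(1+Q)$. □

### 4.2 Consistency

**Lemma 4** *Let $u$ solve (1). There is $\vec u^{\,*}\in\mathcal P^J$ with $u_0^*=\Pi u$, $\|\vec u^{\,*}\|\le C\|u\|$, and*

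$$\|G\vec u^{\,*}-\vec b\|+\|\mathcal I\vec u^{\,*}-u\|\le C2^{-J}\|u\|.$$

*Proof.* Put $u_j^*=\Pi TS^{j-1}(I-\Pi)u$ for $1\le j\le J$, so that $\|u_j^*\|\le C2^{-j}\|u\|$. Let $w_j=u-S^j(I-\Pi)u$. Then $w_0=u_0^*$ and $\Pi w_j=u_0^*$.

Since $u=Tu+g$, we have $w_j=Tw_{j-1}+g+u_j^*$. Therefore $w_j=\sum_{i\le j}T^{j-i}u_i^*+g_j$. Applying $\Pi$ shows that $\vec u^{\,*}$ satisfies (6) for $j<J$, and has residual $u_J^*$ for $j=J$. Lastly, $\mathcal I\vec u^{\,*}=w_J-u_J^*$. □

### 4.3 Factorising the inverse

For an operator $U$ with values in $\mathcal P^J$, let $\|U\|_{\rm loc}=\max_a\|1_aU\|$.

**Theorem 5** *Under (10), $G$ is invertible and $G^{-1}=UV^*$, where*

$$\|U\|^2,\|V\|^2\le CJ^{3/2}\kappa,\qquad\|U\|_{\rm loc}^2,\|V\|_{\rm loc}^2\le CJ^{5/2}\Lambda. \tag{11}$$

*Proof.* Suppose that $G\vec u=\vec r=(r_1,\dots,r_J)$, and put $r_0=u_J=0$. Let $w_j=\sum_{i\le j}T^{j-i}u_i$ for $0\le j\le J$. Then $\Pi w_j=u_0-r_j$, and $w_j=Tw_{j-1}+u_j$ for $j\ge1$. The latter gives $(I-\Pi)w_j=Sw_{j-1}$. Hence

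$$w_j=\sum_{i=0}^jS^{j-i}(u_0-r_i),\qquad u_j=u_0-r_j-\Pi T\sum_{i=0}^{j-1}S^{j-1-i}(u_0-r_i). \tag{12}$$

By Lemma 3 and Young's inequality, the second formula has the form $\vec u=\mathcal Bu_0+\mathcal C\vec r$, with $\|\mathcal B\Pi\|_\star\le C\sqrt J$ and $\|\mathcal C\|\le C$. As $u_J=0$, the first formula gives

$$(I-T)w_{J-1}=w_{J-1}-w_J=\mathcal A\vec r-S^Ju_0,\qquad\mathcal A\vec r:=\sum_{i=1}^JS^{J-i}\,\Pi(r_i-r_{i-1}),$$

and $\|\mathcal A\|_\star\le C$. Since $u_0=\Pi w_{J-1}+r_{J-1}$,

$$\big(I+\Pi(I-T)^{-1}S^J\big)u_0=\Pi(I-T)^{-1}\mathcal A\vec r+r_{J-1}.$$

By (2), $\|(I-T)^{-1}\|\le CJ\kappa$, and by (10), $(CJ\kappa)^22^{-J}\le1/2$. Therefore

$$u_0=\Pi R(J+q)\mathcal A\vec r+O(\|\vec r\|).$$

In particular $\vec r=0$ forces $\vec u=0$. So $G$ is invertible, and

$$G^{-1}=\mathcal B\Pi\,R\,(J+q)\mathcal A+\mathcal D,\qquad\|\mathcal D\|\le C\sqrt J.$$

On $\ell^2\oplus\mathcal P^J$ define

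$$U=J^{1/4}\,[\,\mathcal B\Pi U_0,\ \mathcal D\,],\qquad V=J^{-1/4}\,[\,\mathcal A^*(J+\bar q)V_0,\ I\,].$$

Then (11) follows from Lemma 2, the bounds in $\|\cdot\|_\star$, and the inequalities $\log\kappa\le J$ and $1_a\le2\omega_{x_a}$. □

## 5 Analysis of the random system

We use the matrix Bernstein inequality [21, Theorem 6.1.1]. Let $E_i$ be independent, centred $n\times n$ matrices with $\|E_i\|\le\mathsf r$. If $\sum\mathbb E[E_i^*E_i]$ and $\sum\mathbb E[E_iE_i^*]$ have norms at most $\mathsf v$, then

$$\mathbb P\Big[\big\|\textstyle\sum E_i\big\|\ge x\Big]\le2n\exp\Big(-\dfrac{x^2}{2\mathsf v+2\mathsf rx/3}\Big). \tag{13}$$

**Theorem 6** *There are constants $C_1,C_2$ with the following property. Assume (10) and*

$$M\ge C_2\,J^9\,\sigma^2\kappa\Lambda\,\varepsilon^{-2}. \tag{14}$$

*Then, on an event $\mathcal G$ of probability at least $1-e^{-J}$ that does not depend on $f$, the matrix $\tilde G$ is invertible and $\|\tilde G^{-1}\|\le CJ^{3/2}\kappa$. The solution $\vec u=\tilde G^{-1}\tilde b$ satisfies*

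$$\mathbb E\Big[1_{\mathcal G}\big(\|u_0-\Pi u\|^2+\|\mathcal I\vec u-u\|^2\big)\Big]\le\varepsilon^2\big(\|u\|+\|f\|\big)^2. \tag{15}$$

*Proof.* We shall repeatedly use the invariance of Lebesgue measure, in the form

$$\sum_a|\Omega_a|\,\mathbb E_a|v(X_\ell)|^2=\|v\|^2. \tag{16}$$

*i) Bias.* The transition operator of $(X_\ell)$ is the operator $P$ of the pure Neumann problem, to which Lemma 3 applies. Using the weight $\omega_{x_a}$, the probability that some $X_\ell$ with $\ell\le J$ falls outside the patch is at most $CJ|\Omega_a|^{-1/2}e^{-3J}\le e^{-2J}$. By Cauchy-Schwarz and (16), confinement to the patch changes each $B_\ell$ by $O(e^{-J})$ and each $b_\ell$ by $O(e^{-J}\|f\|)$. Thus

$$\|\mathbb E\tilde G-G\|\le C2^{-J},\qquad\|\mathbb E\tilde b-\vec b\|\le C2^{-J}\|f\|. \tag{17}$$

*ii) One trajectory.* A trajectory from $\Omega_a$ contributes the operator $F_a$ and the vector $z_a$ given by

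$$(F_a\vec v)_j=1_a\sum_{i<j}Y_{j-i}\,v_i(X_{j-i}),\qquad(z_a)_j=1_aZ_j.$$

With control variates, $Y$ and $Z$ here stand for differences of scores. By telescoping, the products in (3) for $q$ and for $q_a$ differ by at most $e^Q\sigma$. In both versions, therefore,

$$\|F_a\vec v\|^2\le C\sigma^2J\,|\Omega_a|\sum_{\ell=1}^J\sum_i|v_i(X_\ell)|^2.$$

The subdomains have comparable volumes. Using this fact and (16), and treating $z_a$ in the same way,

$$\|F_aU\|\le C\sigma J\|U\|_{\rm loc},\qquad\sum_a\mathbb E\|F_a\vec v\|^2\le C\sigma^2J^2\|\vec v\|^2,\qquad\sum_a\mathbb E\|z_a\|^2\le C\sigma^2J\|f\|^2. \tag{18}$$

*iii) Invertibility.* The operator $V^*(\mathbb E\tilde G-\tilde G)U$ is a sum of $NM$ independent, centred terms $M^{-1}V^*(F_a-\mathbb EF_a)U$. They act between the ranges of $U^*$ and $V^*$, which have dimension $NJ$. Note that $F_a=1_aF_a$, and so $F_aUU^*F_a^*\le\|F_aU\|^21_a$. By (18) and (11), inequality (13) applies with

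$$\mathsf v=\frac{C\sigma^2J^2}M\Big(\|V\|_{\rm loc}^2\|U\|^2+\|U\|_{\rm loc}^2\|V\|^2\Big)\le\frac{C\sigma^2J^6\kappa\Lambda}M,$$

$$\mathsf r=\frac{C\sigma J}M\|U\|_{\rm loc}\|V\|_{\rm loc}\le C\Big(\frac{\sigma^2J^7\kappa\Lambda}M\Big)^{1/2}.$$

The last step uses $\Lambda\le\kappa$ and $M\ge1$. By (14), $\mathsf v+\mathsf r\le C/(J\sqrt{C_2})$. Hence the sum has norm at most $1/4$, except with probability $2NJe^{-2J}\le e^{-J}$. Let $\mathcal G$ be the event that it does.

By (17), on $\mathcal G$ the operator $K=V^*(\tilde G-G)U$ has norm at most $1/2$. Since $G^{-1}\tilde G\,U=U(I+K)$, it follows that

$$\tilde G^{-1}=U(I+K)^{-1}V^*. \tag{19}$$

This gives the bound on $\|\tilde G^{-1}\|$.

*iv) Error.* We have $\vec u-\vec u^{\,*}=\tilde G^{-1}(\tilde b-\tilde G\vec u^{\,*})$. By Lemma 4 and (17), the mean of the residual in brackets has norm at most $C2^{-J}(\|u\|+\|f\|)$. Its centred part $\vec n$ is a sum of independent terms, each supported in one subdomain. So, by (18),

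$$\mathbb E\|V^*\vec n\|^2\le C\|V\|_{\rm loc}^2\,\sigma^2J^2M^{-1}(\|u\|+\|f\|)^2.$$

With (19) and (11), this yields

$$\mathbb E\big[1_{\mathcal G}\|\vec u-\vec u^{\,*}\|^2\big]\le C\big(\sigma^2J^6\kappa\Lambda/M+J^3\kappa^24^{-J}\big)(\|u\|+\|f\|)^2.$$

Finally, $\|\mathcal I\vec u-\mathcal I\vec u^{\,*}\|\le C\sqrt J\,\|\vec u-\vec u^{\,*}\|$. Now (15) follows from Lemma 4, (10) and (14). □

Below, $\tilde O$ hides powers of $\log(k\kappa/\varepsilon)$.

**Corollary 7** *The plain version attains (15) with $\tilde O(k^D\kappa\Lambda\varepsilon^{-2})$ trajectories and evaluations of $q$ and $f$. On $\mathcal G$, the system can be solved to relative accuracy $2^{-J}$ in $\tilde O(k^D\kappa)$ arithmetic operations. If $\kappa=O(k)$, the total is $\tilde O(k^{D+2}\varepsilon^{-2})$ for any bounded medium, and $\tilde O(k^{D+1}\varepsilon^{-2})$ under the assumptions of Theorem 1.*

*Proof.* Take the least $J$ and $M$ allowed. There are $NM$ trajectories of $J$ steps each. Every row and column of $\tilde G$ has $O(J^{1+3D/2})$ nonzero entries, all bounded. Hence the condition number is $\tilde O(\kappa)$ on $\mathcal G$. Conjugate gradients on the normal equations then take $\tilde O(\kappa)$ iterations, each of cost $\tilde O(N)$. □

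**Corollary 8** *Let $q$ be Hölder continuous with exponent $1/2<\alpha\le1$, uniformly in $k$, and let $\kappa\Lambda\le k(\log k)^{O(1)}$. Take the constant surrogates $q_a=q(x_a)$, $J=\lceil C\log k\rceil$ and $M=1$. For large $k$, (15) holds with $\varepsilon=k^{1/2-\alpha}(\log k)^{O(1)}$.*

*Proof.* Insert $\sigma\le C(J/k)^\alpha$ into (14). □

**Remark 2** *For a constant surrogate, the expected scores are polynomials in $q_a$ whose coefficients do not depend on the medium. They can be tabulated once for a given geometry, wavenumber and source.*

## 6 Optimality

### 6.1 The complexity of the problem

In this section $D\in\{2,3\}$ and $\Omega=(0,\pi)^D$, with Dirichlet conditions. The normalised eigenfunctions are $e_\nu=(2/\pi)^{D/2}\prod_i\sin(\nu_ix_i)$, $\nu\in\mathbb N^D$. The source is $f=e_{\nu_0}$, where $\nu_0=(\lceil k\rceil,1,\dots,1)$. Let $\mathcal Q_\alpha$ be the class of continuous media with

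$$|q-1|\le1,\qquad|q(x)-q(y)|\le|x-y|^\alpha\ \ (x\ne y),\qquad\kappa\le C_*k,\qquad\Lambda\le C_*\log k,$$

where $C_*$ is a large absolute constant.

Fix $p>0$ and let $k^{-p}\le\varepsilon\le(\log k)^{-3}$. Constants may now depend on $p$ and $\alpha$, and $o(\cdot)$ refers to $k\to\infty$. Fix the subdomains of Section 2.2 with $J=\lceil C\log k\rceil$, so that $kH=o(1)$.

An algorithm may evaluate $q$ at adaptively chosen points, and do any amount of other computation. It *succeeds* if its output $v$ satisfies

$$\|v-\Pi u\|\le\varepsilon(\|u\|+\|f\|).$$

Approximating $u$ itself is no easier, since $\Pi$ is a contraction. Let $n^{\rm det}$ be the least number of evaluations with which a deterministic algorithm succeeds for every $q\in\mathcal Q_\alpha$. Define $n^{\rm ran}$ likewise for randomised algorithms, requiring success with probability at least $2/3$ for every $q\in\mathcal Q_\alpha$.

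**Theorem 9** *In this setting, let $0\le\alpha\le1/2$ and $n_*=(k^{D+1}\varepsilon^{-2})^{D/(D+2\alpha)}$. For large $k$,*

$$c\,n_*\le n^{\rm ran}\le n_*(\log k)^C,\qquad n^{\rm det}\ge c\,(k/\varepsilon)^{D/\alpha},$$

*and $n^{\rm det}=\infty$ if $\alpha=0$. The algorithm of Section 2 attains the upper bound.*

For $\alpha=0$, the number of samples per wavelength-sized cell must therefore grow like $k$. This is a statistical counterpart of the pollution effect. In that case the plain version is also optimal in total work, up to logarithms, by Corollary 7 and Remark 1.

### 6.2 A family of hard media

The hard media will be random perturbations of $q^\circ=1+i/k$. We must show that they belong to $\mathcal Q_\alpha$, and that the solution responds to them almost linearly. In three dimensions the second-order response can be large, so we cancel its mean by a deterministic correction.

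The solution operator $R^\circ$ of $q^\circ$ has eigenvalues $r_\nu=(|\nu|^2/k^2-1-i/k)^{-1}$. They satisfy $|r_\nu|\le Ck/(1+||\nu|-k|)$, and $|r_\nu|\le Ck^2/|\nu|^2$ if $|\nu|>2k$. Put $\mathcal L=\log k$. Counting lattice points in shells of bounded width gives

$$\sum_{|\nu|\le2k}|r_\nu|\le Ck^D\mathcal L,\qquad\sum_{|\nu|\le2k}|r_\nu|^2\asymp k^{D+1},\qquad\sum_{|\nu|>2k}|r_\nu|^2\le Ck^D. \tag{20}$$

In this section, $U$ and $V$ denote the operators with columns $|r_\nu|^{1/2}e_\nu$ and $\bar r_\nu|r_\nu|^{-1/2}e_\nu$, for $|\nu|\le2k$. Then

$$R^\circ=UV^*+R_1,\qquad\|Uy\|=\|Vy\|\le\sqrt k\,\|y\|,\qquad\|R_1\|\le1/3,$$

where $R_1$ contains the modes with $|\nu|>2k$.

Divide $\Omega$ into $m^D$ cubes $\mathcal K_j$ of side $h=\pi/m$, with indicators $1_j$. Define

$$\phi_j(x)=\frac ah\operatorname{dist}(x,\partial\mathcal K_j)\,1_j(x),\qquad a=h^\alpha/8,\qquad\delta=(kh)^{D/2},\qquad t=a\delta\sqrt k.$$

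Choose $m$ so that $C_3\varepsilon\le t\le2C_3\varepsilon$, where $C_3$ is a large constant fixed later. Then $m^D\asymp n_*$ and $t\mathcal L^2=o(1)$. Also $kh=o(1)$, because $(kh)^{D+2\alpha}\asymp\varepsilon^2k^{2\alpha-1}$.

As $|e_\nu|\le1$, (20) bounds the following Hilbert-Schmidt norms:

$$\|1_jU\|_{HS},\|1_jV\|_{HS}\le C\delta\sqrt{\mathcal L},\qquad\|1_jR_1\|_{HS},\|R_11_j\|_{HS}\le C\delta,\qquad\|\omega_xU\|_{HS}\le C\sqrt{\mathcal L}. \tag{21}$$

Splitting $R_1$ at $|\nu|=1/h$ gives, in addition,

$$\|1_jR_11_j\|\le Ch^D\sum_{2k<|\nu|\le1/h}\frac{k^2}{|\nu|^2}+C(kh)^2\le C(kh)^{D-1}. \tag{22}$$

Let $\gamma_j=\langle R_1\phi_j,\phi_j\rangle/\int\phi_j$, so that $|\gamma_j|\le Ca(kh)^{D-1}$. With independent uniform signs $s_j$, put

$$\eta_0=\sum_js_j\phi_j,\qquad\eta_1=\sum_j\gamma_j\phi_j,\qquad\eta=\eta_0-\eta_1,\qquad q=q^\circ+\eta.$$

Finally, let $u^\circ=R^\circ f=r_{\nu_0}f$ and $w_j=UV^*(\phi_ju^\circ)$. Note that $|r_{\nu_0}|\asymp k$.

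**Lemma 10** *For large $k$, with probability at least $0.99$, we have $q\in\mathcal Q_\alpha$ and*

$$\Big\|u-u^\circ-\sum_js_jw_j\Big\|\le Ckt\big(t\mathcal L^2+\mathcal L/\sqrt k\big)=o(kt). \tag{23}$$

*Proof.* The function $\eta$ is bounded by $a$ and has Lipschitz constant at most $2a/h$. This gives the first two conditions defining $\mathcal Q_\alpha$.

*i) First order.* The Rademacher series bound [21, Theorem 4.1.1] states that, for $n\times n$ matrices $E_j$,

$$\mathbb E\Big\|\sum s_jE_j\Big\|\le\sqrt{2\log(2n)}\,\max\Big\{\Big\|\sum E_j^*E_j\Big\|,\Big\|\sum E_jE_j^*\Big\|\Big\}^{1/2}. \tag{24}$$

All the series below have $k^{O(1)}$ terms of rank $k^{O(1)}$, so we may take $\log n\le C\mathcal L$. Write $\|X\|_h=\max_j\|1_jX\|$. With $E_j=X^*\phi_jX'$, (24) gives

$$\mathbb E\|X^*\eta_0X'\|\le Ca\sqrt{\mathcal L}\,\big(\|X\|_h\|X'\|+\|X\|\,\|X'\|_h\big). \tag{25}$$

By (21), each of $V^*\eta_0U$, $R_1\eta_0U$ and $V^*\eta_0R_1$ therefore has expected norm at most $Ct\mathcal L$. Moreover, $\|\eta_1U\|$ and $\|V^*\eta_1\|$ are at most $Ca^2(kh)^{D-1}\sqrt k\le Ct$.

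*ii) Second order.* Write

$$\eta_0R_1\eta_0-\eta_1=\mathcal M+\sum_{i\ne j}s_is_j\,\phi_iR_1\phi_j,\qquad\mathcal M=\sum_j(\phi_jR_1\phi_j-\gamma_j\phi_j).$$

The operator $\mathcal M$ is block diagonal over the cubes, so $\|\mathcal M\|\le Ca^2(kh)^{D-1}$ by (22). Let $\Pi_h$ denote averaging over the cubes. The choice of $\gamma_j$ gives $\Pi_h\mathcal M\Pi_h=0$. By Poincaré's inequality, $(I-\Pi_h)U$ and $(I-\Pi_h)V$ have norms at most $Ckh\sqrt k$. Hence

$$\|V^*\mathcal MU\|\le Ca^2(kh)^Dk=Ct^2.$$

For the off-diagonal sum, let $\eta_0'$ be an independent copy of $\eta_0$, and put $X'=R_1\eta_0'U$. By decoupling [22, §6.1],

$$\mathbb E\Big\|\sum_{i\ne j}s_is_jV^*\phi_iR_1\phi_jU\Big\|\le4\,\mathbb E\|V^*\eta_0X'\|.$$

(Average over random bipartitions of the indices, then restore the missing terms by Jensen's inequality.) We already know that $\mathbb E\|X'\|\le Ct\mathcal L$. Applying (24) to the direct sum over $j$ of the operators $1_jX'$,

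$$\mathbb E\|X'\|_h\le C\sqrt{\mathcal L}\,\max_j\Big(\sum_i\|1_jR_1\phi_iU\|^2\Big)^{1/2}\le Ca\sqrt{\mathcal L}\,\|U\|_h\max_j\|1_jR_1\|_{HS}\le Ca\delta^2\mathcal L.$$

Now (25), applied conditionally on $\eta_0'$, gives $\mathbb E\|V^*\eta_0X'\|\le Ct^2\mathcal L^2$.

*iii) All orders.* Let

$$W=\eta(I-R_1\eta)^{-1}=\eta+\eta R_1\eta+\eta R_1WR_1\eta,\qquad K=V^*WU.$$

We have $\|W\|\le1$. By i), ii) and Markov's inequality, with probability at least $0.99$,

$$\|R_1\eta U\|+\|V^*\eta_0U\|\le Ct\mathcal L,\qquad\|K-V^*\eta_0U\|\le Ct^2\mathcal L^2. \tag{26}$$

Assume (26). For large $k$ it implies $\|K\|\le1/2$ and $\|R_1\eta U\|\le1$.

For $\psi\in L^2$, the equation $Lv=\psi$ means $v=R^\circ(\psi+\eta v)$. Setting $y=V^*(\psi+\eta v)$, it becomes

$$(I-R_1\eta)v=R_1\psi+Uy,\qquad(I-K)y=V^*(\psi+WR_1\psi). \tag{27}$$

This system is uniquely solvable, with $\|y\|\le C\sqrt k\|\psi\|$ and $\|v\|\le Ck\|\psi\|$. So $\kappa\le Ck$. It also gives

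$$\|v-Uy\|\le2\|R_1\psi\|+2\|R_1\eta U\|\,\|y\| \tag{28}$$

and, because $\|Vy\|=\|Uy\|\le2\|v\|+\|\psi\|$,

$$\|y\|^2\le2|\langle(I-K)y,y\rangle|\le4\|\psi\|\,\|Vy\|\le8\|\psi\|(\|v\|+\|\psi\|).$$

By (21) and (28), $\|\omega_xv\|^2\le C\mathcal L\|y\|^2+C\|\psi\|^2$. Hence $\Lambda\le C\mathcal L$. The constants in these bounds on $\kappa$ and $\Lambda$ are absolute, so $q\in\mathcal Q_\alpha$.

For $\psi=f$ we have $R_1f=0$. Then (26) and (27) give

$$y=V^*f+V^*\eta_0u^\circ+O(t^2\mathcal L^2\sqrt k).$$

Applying $U$ and using (28) proves (23). □

### 6.3 Proof of Theorem 9

*Upper bound.* Evaluate $q$ once in each cube of a grid with about $n_*$ cubes. Use the resulting piecewise constant function as the surrogate on every patch. Its expected scores need no further evaluations of $q$, and $\sigma\le Cn_*^{-\alpha/D}$. By Theorem 6 with accuracy $\varepsilon/2$ and Markov's inequality, the algorithm succeeds with probability at least $2/3$. The number of evaluations is

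$$O(n_*)+NMJ=\tilde O\big(n_*+k^D+k^{D+1}\varepsilon^{-2}n_*^{-2\alpha/D}\big)=\tilde O(n_*),$$

since $k^D\le n_*$ when $\alpha\le1/2$.

*Randomised lower bound.* We have

$$\|w_j\|^2=|r_{\nu_0}|^2\sum_{|\nu|\le2k}|r_\nu|^2\Big(\int\phi_je_\nu f\Big)^2.$$

For $|\nu|\le2k$, the product $e_\nu f$ is bounded by one, has gradient $O(k)$, and has $L^2$ norm at least $c$. Since $kh=o(1)$, it follows that $\sum_j(\int\phi_je_\nu f)^2\ge ca^2h^D$. By (20),

$$\sum_j\|w_j\|^2\ge ck^2t^2,\qquad\max_j\|w_j\|^2\le Ck^2t^2m^{-D}.$$

Thus there is $c_1>0$ such that every set $\mathcal S$ omitting at most $c_1m^D$ cubes has $\mu_{\mathcal S}:=\sum_{j\in\mathcal S}\|w_j\|^2\ge ck^2t^2$.

The Gram matrix $\Gamma$ of $(w_j)_{j\in\mathcal S}$ satisfies

$$\|\Gamma\|\le k^2\|u^\circ\|_\infty^2a^2h^D\le Ck^{3-D}t^2=o(\mu_{\mathcal S}).$$

The variable $\|\sum_{j\in\mathcal S}s_jw_j\|^2$ has mean $\mu_{\mathcal S}$ and variance at most $2\|\Gamma\|\mu_{\mathcal S}$. Moreover, the $w_j$ only contain modes with $|\nu|\le2k$, on whose span $I-\Pi$ has norm $O(kH)=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$,

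$$\Big\|\Pi\sum_{j\in\mathcal S}s_jw_j\Big\|\ge ckt. \tag{29}$$

Suppose that a randomised algorithm solves the problem with at most $c_1m^D$ evaluations, and run it on the random medium $q$. An evaluation in $\mathcal K_j$ reveals at most $s_j$. Let $\mathcal S$ be the set of cubes never queried. Given the internal randomness and the signs in the queried cubes, the signs in $\mathcal S$ are still independent and uniform. Reversing all of them produces a medium $q'$, with solution $u'$, on which the output is the same. The joint law of the medium and the internal randomness is unchanged.

Each of $q$ and $q'$ satisfies the conclusions of Lemma 10 and leads to success with probability at least $0.66$. Hence, with probability at least $0.32-o(1)$, both do and (29) holds. In that case

$$2ckt-o(kt)\le\|\Pi(u-u')\|\le\varepsilon(\|u\|+\|u'\|+2)\le Ck\varepsilon.$$

Here $c$ and $C$ do not depend on $C_3$, and $t\ge C_3\varepsilon$. For large $C_3$ this is a contradiction. So $n^{\rm ran}>c_1m^D\ge cn_*$.

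*Deterministic lower bound.* Now define the $\phi_j$ with $a=C_3\varepsilon/k$. If $\alpha>0$, let $m$ be the largest integer with $h^\alpha/8\ge a$, so that $m^D\asymp(k/\varepsilon)^{D/\alpha}$. If $\alpha=0$, let $m\ge k^2$ be arbitrary. In both cases $kh=o(1)$.

Run the algorithm on $q^\circ$, and suppose that it queries at most a small fixed fraction of the cubes. Let $\eta$ be the sum of the $\phi_j$ over the remaining cubes. The output for $q=q^\circ+\eta$ is the same as for $q^\circ$. Both media have imaginary part $1/k$, so $\kappa\le k$, and both belong to $\mathcal Q_\alpha$ by Theorem 1.

By the resolvent identity, $\|u-u^\circ\|\le k^2a$ and $\|u-u^\circ-R^\circ\eta u^\circ\|\le k^3a^2$. Since $\int\eta f^2\ge ca$ and $ka=o(1)$,

$$\|\Pi(u-u^\circ)\|\ge|\langle u-u^\circ,\Pi f\rangle|\ge|r_{\nu_0}|^2\int\eta f^2-k^3a^2-CkH\cdot k^2a\ge cC_3k\varepsilon.$$

Success on both media would bound the left side by $2\varepsilon(k+1)$, which is impossible for large $C_3$. □

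## 7 Conclusions

Feynman-Kac domain decomposition does not need a maximum principle or an M-matrix. Trajectories spanning about one wavelength produce a sparse system that is stable for well-posed Helmholtz problems, once $M$ is large enough. The required $M$ is governed by the product $\kappa\Lambda$ of a global and a local amplification factor. For the Hölder classes of Section 6, the resulting number of evaluations of the medium is optimal up to logarithms, and smaller by a power of $k$ than that of any deterministic method.

We have not optimised the logarithmic factors or run numerical experiments. The bias of approximate trajectories near curved boundaries is not included. For $\alpha>0$, Theorem 9 counts evaluations of the medium but not the work spent on the surrogate. Finally, the global solve in Corollary 7 takes $\tilde O(\kappa)$ iterations, so a preconditioner for $\tilde G$ would be the next step towards a scalable implementation.
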